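# Gram rounding of tree tensor networks (and how a shift and a second pass remove the $\sqrt u$ barrier)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor train, or any tree tensor network, can be recompressed from its Gram matrices without orthogonalizing its cores. This is fast, but its accuracy is generally considered to be limited to $\sqrt u$, where $u$ is the unit roundoff. For a single matrix, Mary proved that the added error is always at most of that order. We show that this guarantee fails for networks, by a well-conditioned two-core example with an error above 3% in double precision. We then analyze a variant with small diagonal shifts. Its error is at most $1+\theta$ times the usual exact-arithmetic bound, for any fixed $0<\theta\le1$, plus a rounding term. This term is of order $\sqrt u\,\mu$ after one pass and of order $u\mu$ after two, where $\mu$ measures the sensitivity of the tensor to relative perturbations of the entries of its cores. With Gram matrices in a lower precision $u_G$, it is of order $(u_G^{p/2}+u)\mu$ after $p$ passes. When updates are repeatedly added and rounded, with one pass per update, the factor $\sqrt{u_G}$ multiplies only the $\mu$ of the updates, and not the norm of the accumulated tensor. The results assume standard floating-point arithmetic, a backward stable SVD, and that $d^2u_G$ is sufficiently small, where $d$ is the number of cores. They need no orthogonality, rank, or gap assumption. For trees of bounded degree, all constants are polynomial in $d$, the mode sizes, and the ranks.

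**Key words.** tensor train, tree tensor network, Gram matrix, rounding error analysis, low-rank approximation, mixed precision

**AMS subject classifications.** 15A69, 65F55, 65G50

## 1. Introduction

Let $A=(A_v)$ be a tensor network on a tree with $d\ge2$ nodes. The core $A_v$ has one mode index, possibly of size one, and one bond index for each edge at $v$. Summing over the bond indices gives a tensor $X(A)$. Let $\sigma_{e,1}\ge\sigma_{e,2}\ge\dots$ be the singular values of its matricization across the edge $e$. *Rounding* $A$ means reducing its bond dimensions to given ranks $k=(k_e)$. In exact arithmetic, the algorithms based on the singular value decomposition (SVD) [7, 12] do so with an error at most

$$\varepsilon_k(A)=\Big(\sum_e\sum_{j>k_e}\sigma_{e,j}^2\Big)^{1/2},\tag{1.1}$$

which is within a factor $\sqrt{d-1}$ of the best possible error.

We study rounding through Gram matrices. An *arc* $a$ is an edge $e$ with a direction, say from $v$ to $w$, and $\bar a$ is the opposite arc. We write $b\prec a$ for the arcs entering $v$ other than $\bar a$. Contracting the cores *behind* $a$, that is, on the side of $v$, gives a matrix $X_a(A)$ whose columns are indexed by the bond $e$. The matricization across $e$ is $X_aX_{\bar a}^T$. Let $A_a$ be the unfolding of $A_v$ with columns indexed by $e$. For a family $M=(M_a)$ of positive semidefinite matrices, define

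$$\Phi_a(A,M)=A_a^T\Big(I\otimes\bigotimes_{b\prec a}M_b\Big)A_a,\qquad \Psi_a(A,M)=\operatorname{Diag}\Phi_a(A,\operatorname{Diag}M),$$

where $\operatorname{Diag}$ sets the off-diagonal entries to zero. The Gram matrices $G_a=X_a^TX_a$ satisfy the recursion $G_a=\Phi_a(A,G)$. This leads to Algorithm 1.1.

---

**Algorithm 1.1** Shifted Gram rounding (one pass).

**Input:** a network $A$, ranks $k$, and shifts $s$ and $\tau$ (see Subsection 2.1).
**Output:** a network $\widehat A$ with bond dimensions $k$.

1. For each arc, from the leaves to a root and back, compute $M_a=\Phi_a(A,M)+s\Psi_a(A,M)$ and its Cholesky factorization $L_a^TL_a$, skipping zero rows and columns.
2. For each edge, compute the SVD $L_aL_{\bar a}^T=U_aD_eU_{\bar a}^T$ and set $\Sigma_e=D_e+\tau I$.
3. For each arc, compute $S_a=L_{\bar a}^TU_{\bar a}\Sigma_e^{-1/2}$.
4. Obtain $\widehat A_v$ by multiplying $A_v$, along each arc $a$ leaving $v$, by the first $k_e$ columns of $S_a$.

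---

With $s=\tau=0$ this is ordinary Gram rounding with all edges truncated simultaneously. Methods of this type are used for tensor trains [1, 13] and hierarchical Tucker tensors [9]. They are efficient because the cores only take part in matrix products. The shifts add a lower-order cost.

Their drawback is accuracy. Mary [11] showed that for a single matrix the Gram approach adds a relative error of order at most $\sqrt u$, and offered this as the reason for its success with tensors. That analysis does not cover networks, where each Gram matrix is computed from earlier inexact ones and the projections are oblique. Nor does the refinement proposed in [11] recover singular values below $\sqrt u$. Baboulin, Kaya, Mary, and Robeyns [2] give a stable rounding algorithm for tree networks, which relies on orthogonalization. For explicitly given matrices and tensors, the accuracy of Gram methods can be improved by higher precision [4] or randomized preconditioning [5]. We know of no result showing that Gram rounding of a network can reach the working accuracy.

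We prove that it can. Suppose that line 1 is performed in precision $u_G\ge u$, with $d^2u_G$ small, and let $\mu$ be the sensitivity defined in (2.3). Under the assumptions of Subsection 2.1, the error is at most $(1+\theta)\varepsilon_k$ plus the following terms, up to dimensional constants.

| Use of Algorithm 1.1 | Rounding term |
|---|---|
| one pass | $\sqrt{u_G}\,\mu(A)$ |
| two passes, $u_G=u$, truncating in the second | $u\,\mu(A)$ |
| a fixed number $p$ of passes, truncating in the last | $(u_G^{p/2}+u)\,\mu(A)$ |

A similar bound holds for the total error when updates $H_j$ are added one at a time to a rounded tensor, with a single pass after each. The factor $\sqrt{u_G}$ then multiplies $\sum_j\mu(H_j)$, while the norm of the tensor is multiplied only by $u$. All these bounds follow from Theorem 3.1. It identifies a quantity, the *defect* of a network, that controls the error of the next pass and that each pass reduces by a factor of order $\sqrt{u_G}$, down to the level of the truncation and working-precision errors.

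Several ingredients have precedents. Repeating and shifting a Gram computation are established ways to orthogonalize a matrix or compute its SVD [6, 10, 15]. Lines 2 and 3 are the usual transformation to a symmetric canonical gauge [16]. Replacing Gram matrices by solutions of matrix inequalities is classical in balanced truncation [14], and Subsection 3.3 adapts the argument of [7, 12] to such inequalities.

Section 2 gives the assumptions, defines $\mu$, and shows that the unshifted algorithm can fail. Section 3 analyzes one pass. Sections 4 and 5 treat repeated passes and sequences of updates, and Section 6 concludes.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the Loewner order. The edge of an arc $a$ is always called $e$.

## 2. Technical preliminaries and a counterexample

### 2.1. Assumptions

Mode sizes are at most $n$, bond dimensions at most $r$, and node degrees at most $g$. Thus $g=2$ for tensor trains and $g=3$ for hierarchical Tucker tensors. We fix $\theta\in(0,1]$ and set

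$$\lambda=(1+\theta)^{1/d},\qquad\text{so that}\quad\lambda^d\le2.$$

The letter $c$ denotes constants bounded by a polynomial in $n$, $g$, $r^g$, and $1/\theta$. They do not depend on $d$, the precisions, or the entries of the cores.

We use the standard floating-point model without underflow or overflow [8]. Line 1 is performed with unit roundoff $u_G$, and the other lines with $u\le u_G$. Contractions are evaluated by successive conventional matrix products, and symmetric matrices are formed from one triangle. The SVD is backward stable: for an input $K$, the computed singular values are exact for some $K+E$ with $\|E\|\le cu\|K\|$, and the computed singular vectors are within $cu$ of orthogonal factors in an SVD of $K+E$.

For sufficiently large constants $c_0,c_1,c_2$ of the above kind, chosen in this order, we assume

$$s=c_0u_G,\qquad c_1du\,\omega\le\tau\le2c_1du\,\omega,\qquad c_2d^2u_G\le1.\tag{2.1}$$

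Here $\omega^2=\max_a\operatorname{tr}(\Psi_a(A,M)M_{\bar a})$. Each of these traces is a sum of nonnegative terms, so $\omega$ is available to high relative accuracy after line 1. If $\omega=0$ then $X(A)=0$, by (2.2) and (3.1) below, and we return the *empty* network, whose bond dimensions are zero. We disregard this trivial case.

### 2.2. The sensitivity of a network

The maps $\Phi_a$ and $\Psi_a$ are multilinear in the $M_b$ and monotone on positive semidefinite families. Any positive semidefinite $Z$ of order at most $r$ satisfies $Z\preceq r\operatorname{Diag}Z$, so

$$\Phi_a(A,M)\preceq r^g\,\Psi_a(A,M).\tag{2.2}$$

Put $t=2s$. Let $A^\xi$ be obtained by multiplying each entry of each core by $1\pm\sqrt t$, with independent uniform signs. We define

$$\mu(A)^2=t^{-1}\,\mathbb E\,\|X(A^\xi)-X(A)\|^2.\tag{2.3}$$

Randomness is only a device for defining $\mu$; our error bounds are worst-case bounds.

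As $t\to0$, $\mu^2$ tends to $\sum_x x^2\|\partial X/\partial x\|^2$, where $x$ runs over the entries of the cores. To first order, $u\mu$ is therefore the root mean square effect of independent relative errors of size $u$ in the input. Related normwise condition numbers appear in [3, 17]. Note that (2.3) includes the higher-order terms in $t$, which can matter if the network contains several severe cancellations.

The reason for this definition is that the shift in line 1 has exactly the form of such noise. Let $\Gamma_a=\mathbb E\,G_a(A^\xi)$. Different subtrees are independent, and the noise in a core changes only the expected squares of its entries. Hence

$$\Gamma_a=\Phi_a(A,\Gamma)+t\,\Psi_a(A,\Gamma).\tag{2.4}$$

Since $\mathbb E\,X_a(A^\xi)=X_a(A)$, the matrix $N_a=\Gamma_a-G_a$ is the expected Gram matrix of $X_a(A^\xi)-X_a(A)$. In particular $\Gamma_a\succeq G_a$, and then (2.4) gives $N_a\succeq t\Psi_a(A,\Gamma)$. Moreover,

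$$\operatorname{tr}(\Gamma_a\Gamma_{\bar a})=\mathbb E\|X(A^\xi)\|^2=\operatorname{tr}(G_aG_{\bar a})+t\mu^2.$$

These facts and (2.2) yield, in turn,

$$\operatorname{tr}(N_a\Gamma_{\bar a})\le t\mu^2,\qquad \operatorname{tr}(\Psi_a(A,\Gamma)\Gamma_{\bar a})\le\mu^2,\qquad \|X(A)\|^2\le\operatorname{tr}(G_a\Gamma_{\bar a})\le r^g\mu^2.\tag{2.5}$$

The *sum* $B\oplus H$ of two networks has cores that are block diagonal in the bond indices. It represents $X(B)+X(H)$, and $X_a(B\oplus H)=[X_a(B),\,X_a(H)]$. Zero entries are not perturbed, so independence gives

$$N_a(B\oplus H)=\operatorname{diag}(N_a(B),N_a(H)),\qquad \mu(B\oplus H)^2=\mu(B)^2+\mu(H)^2.\tag{2.6}$$

For a simple upper bound, choose a root and let $\pi$ be $\|A_{\rm root}\|$ times the product of $\|A_a\|_2$ over the arcs pointing to the root. Expand $\mathbb E\|X(A^\xi)\|^2$ according to the set of nodes at which the noise term is taken. A set of $j$ nodes contributes at most $t^j\pi^2$, so

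$$\mu(A)^2\le t^{-1}\big((1+t)^d-1\big)\pi^2\le2d\pi^2.$$

For an orthonormalized network, $\pi=\|X(A)\|$. Thus a sum of orthonormalized networks with tensors $Y_i$ has $\mu^2\le2d\sum_i\|Y_i\|^2$, however nearly dependent the terms are.

### 2.3. Failure of the unshifted algorithm

The $\sqrt u$ bound of [11] holds however small the retained singular values are. This is no longer true with two cores.

**Proposition 2.1.** *There are $A_1,A_2\in\mathbb R^{4\times3}$, exactly representable in IEEE double precision, with the following properties. The matrix $X=A_1A_2^T$ satisfies $\|A_1\|\|A_2\|\le6\|X\|$ and is within $3\cdot10^{-8}\|X\|$ of rank one. If the Gram matrices are computed in double precision with rounding to nearest, and all other operations are exact, then Algorithm 1.1 with $s=\tau=0$ and $k=2$ has error greater than $\|X\|/32$.*

*Proof.* Let $m=2^{25}$ and

$$A_1=\begin{bmatrix}m&0&0\\0&m&m+1\\0&1&1\\0&\frac14&0\end{bmatrix},\qquad A_2=\begin{bmatrix}m&0&0\\0&2m&2-2m\\0&-m-2&m+1\\0&\frac14&0\end{bmatrix}.$$

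Then $X=\operatorname{diag}(m^2,Z)$ with $\|Z\|<m$, and the first two claims follow by direct calculation.

Let $R_i$ consist of the first three rows of $A_i$. All products and partial sums in $R_i^TR_i$ are integers of magnitude below $2^{53}$. The last row adds $1/16$ to an entry exceeding $2^{50}$, and this contribution is lost in any order of summation. The computed Gram matrices are thus exactly the positive definite matrices $R_i^TR_i$. We have

$$K=R_1R_2^T=\begin{bmatrix}m^2&0&0\\0&2&1\\0&2&-1\end{bmatrix}.$$

The columns of $K$ are orthogonal, so its rank-two truncation $K_2$ is obtained by zeroing the last column. The algorithm returns $A_1R_1^{-1}K_2R_2^{-T}A_2^T$, whichever square factors of the Gram matrices it uses. The $(4,4)$ entry of this matrix is $m(m+1)/32$, whereas that of $X$ is $1/16$. Since $\|X\|\le m^2+1$, the result follows. ∎

## 3. Error analysis of one pass

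We call a network $B$ *dominated* by a family $\Lambda=(\Lambda_e)$ of diagonal positive definite matrices if, with $\Lambda_a=\Lambda_{\bar a}=\Lambda_e$,

$$\Phi_a(B,\Lambda)\preceq\lambda\Lambda_e\quad\text{for every arc }a.$$

This is a separate condition on each core. By induction it implies $G_a(B)\preceq\lambda^{|a|}\Lambda_e\preceq2\Lambda_e$, where $|a|$ is the number of nodes behind $a$.

We say that $B$ has *defect at most* $\rho$ if it is dominated by some $\Lambda$ such that

$$\|\Lambda_ey\|\le2\|X_a(B)\Lambda_e^{1/2}y\|+\rho\|y\|\quad\text{for all arcs }a\text{ and vectors }y.\tag{D}$$

Informally, $\Lambda_e$ bounds both Gram matrices of the edge from above, and the bound is tight up to a constant factor above the level $\rho$. The empty network has defect zero.

The input $A$ is arbitrary in Subsections 3.1–3.3.

### 3.1. The Gram matrices

Let $\widehat M_a$ be the matrix computed in line 1 and $L_a$ its computed Cholesky factor. From now on $M_a$ denotes the exact product $L_a^TL_a$. We show that all the factorizations run to completion and that

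$$\Phi_a(A,M)\preceq M_a\preceq\Phi_a(A,M)+t\,\Psi_a(A,M).\tag{3.1}$$

Let $\ell_{a,j}$ be the norm of column $j$ of $L_a$. We use two facts [8, Thms. 10.3 and 10.7]. Cholesky factorization completes if the matrix, scaled to unit diagonal, has smallest eigenvalue above $cu_G$. When it completes, $|\widehat M_a-M_a|_{jl}\le cu_G\,\ell_{a,j}\ell_{a,l}$.

Suppose that it has completed for all $b\prec a$. Write the entries of the core as $A_v(i,\alpha,j)$, where $i$ is the mode index, $\alpha=(\alpha_b)_{b\prec a}$, and $j$ is the index of $e$. Put $\ell_\alpha=\prod_b\ell_{b,\alpha_b}$ and

$$\psi_j=\Psi_a(A,M)_{jj}=\sum_{i,\alpha}A_v(i,\alpha,j)^2\ell_\alpha^2,\qquad y_{ij}=\sum_\alpha|A_v(i,\alpha,j)|\,\ell_\alpha.$$

Then $\psi_j\le\sum_iy_{ij}^2\le r^g\psi_j$. Since $|M_b|_{jl}\le\ell_{b,j}\ell_{b,l}$ and $s\le1$, the componentwise error bounds for matrix products [8, Sect. 3.5] give

$$\big|\widehat M_a-\Phi_a(A,M)-s\Psi_a(A,M)\big|_{jl}\le cu_G\sum_iy_{ij}y_{il}\le cu_G\sqrt{\psi_j\psi_l}.$$

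This bound includes the conversion of $A_v$ to precision $u_G$ and the use of $\widehat M_b$ in place of $M_b$. The error therefore lies between $\pm cu_G\Psi_a$, with $c$ independent of $c_0$. For large $c_0$ we obtain

$$\tfrac s2\Psi_a\preceq\widehat M_a\preceq(r^g+2)\Psi_a.$$

Rows with $\psi_j=0$ vanish and are skipped. The remaining matrix, scaled to unit diagonal, has smallest eigenvalue at least $s/(2r^g+4)$, so its factorization completes. We then have $\ell_{a,j}^2\le c\psi_j$, so the backward error of the factorization also lies between $\pm cu_G\Psi_a$. For large $c_0$ the two errors together lie between $\pm s\Psi_a$, which proves (3.1).

By monotonicity and (2.4), it follows that

$$G_a\preceq M_a\preceq\Gamma_a.\tag{3.2}$$

### 3.2. The change of basis

We first consider lines 2–4 without truncation. Let $K_a=L_aL_{\bar a}^T$. By (2.2) and (3.1),

$$\big\||L_a||L_{\bar a}|^T\big\|\le\sum_j\ell_{a,j}\ell_{\bar a,j}\le c\omega.$$

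Let $\Sigma_e$ be the exact sum of the computed $D_e$ and $\tau I$. There are then exactly orthogonal $U_a,U_{\bar a}$, within $cu$ of the computed ones, such that

$$K_a+E_a=U_a(\Sigma_e-\tau I)U_{\bar a}^T,\qquad E_{\bar a}=E_a^T,\qquad\|E_a\|\le cu\,\omega.\tag{3.3}$$

Define $S_a=L_{\bar a}^TU_{\bar a}\Sigma_e^{-1/2}$ exactly. Let $C$ be the network obtained by applying the $S_a$ to $A$ exactly, and let $\widehat C_v=C_v+F_v$ be the computed cores. For a core $F$, let $\|F\|_\Sigma$ be its norm after each bond is multiplied by the corresponding $\Sigma_e^{1/2}$.

The entries in row $j$ of $S_a\Sigma_e^{1/2}$ have magnitude at most $\ell_{\bar a,j}$. Replacing $S_a$ by its computed value changes them by at most $cu\,\ell_{\bar a,j}$. Each weighted entry of $F_v$ with mode index $i$ is therefore bounded by

$$cu\sum_\alpha|A_v(i,\alpha)|\prod_b\ell_{b,\alpha_b},$$

where $b$ now runs over all arcs entering $v$. The Cauchy–Schwarz inequality gives $\|F_v\|_\Sigma\le cu\,\omega$. Thus, for large $c_1$, there is an $\eta$ such that

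$$\|E_a\|\le\eta,\qquad\|F_v\|_\Sigma\le\eta,\qquad\eta\le\frac{\theta\tau}{8d}.$$

In particular $(1+2\eta/\tau)^2\le\exp(\theta/(2d))\le\lambda$.

*Domination.* Put $W_a=L_aS_a\Sigma_e^{-1/2}$. From (3.3),

$$W_a\Sigma_e=K_aU_{\bar a}=U_a(\Sigma_e-\tau I)-E_aU_{\bar a}.\tag{3.4}$$

Since $\Sigma_e\succeq\tau I$, we get $\|W_a\|_2\le1+\eta/\tau$. Hence

$$S_a\Sigma_eS_a^T=M_{\bar a},\qquad S_a^TM_aS_a\preceq(1+\eta/\tau)^2\Sigma_e.\tag{3.5}$$

Together with (3.1), this gives

$$\Phi_a(C,\Sigma)=S_a^T\Phi_a(A,M)S_a\preceq(1+\eta/\tau)^2\Sigma_e.$$

The quantity $\|\Sigma_e^{-1/2}\Phi_a(\,\cdot\,,\Sigma)\Sigma_e^{-1/2}\|_2^{1/2}$ is a norm on the core at $v$. Its value at $F_v$ is at most $\|F_v\|_\Sigma/\tau$, so its value at $\widehat C_v$ is at most $1+2\eta/\tau$. Both $C$ and $\widehat C$ are therefore dominated by $\Sigma$.

*The error.* The tensor $X(C)$ is obtained from $A$ by inserting $P_a=S_aS_{\bar a}^T$ on every edge. We insert these matrices one at a time. By (3.5), $P_a^TM_aP_a\preceq\lambda M_a$ in both directions. So at every stage, the Gram matrices on the two sides of the next edge are bounded by $\lambda^iM_a$ and $\lambda^jM_{\bar a}$ with $i+j\le d$. The next insertion then changes the tensor by at most $\sqrt2\,\|L_a(P_a-I)L_{\bar a}^T\|$. By (3.4),

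$$L_a(P_a-I)L_{\bar a}^T=W_a\Sigma_e(W_{\bar a}-U_{\bar a})^T=-W_a(\tau U_{\bar a}+E_{\bar a}U_a)^T,$$

and the norm of this matrix is at most $(1+\eta/\tau)(\sqrt r\,\tau+\eta)$.

Next we replace the $C_v$ by the $\widehat C_v$ one at a time. Every intermediate network is dominated by $\Sigma$, so each replacement changes the tensor by at most $\lambda^{d/2}\|F_v\|_\Sigma\le\sqrt2\,\eta$. Adding up and using $\eta\le\tau/16$, we find

$$\|X(A)-X(\widehat C)\|\le2d\sqrt r\,\tau.\tag{3.6}$$

We also need this bound for the part of the tree behind an arc $a$. Replace the rest of the tree by one leaf, with core $U_{\bar a}^TL_{\bar a}$ in $A$ and core $\Sigma_e^{1/2}$ in $C$ and $\widehat C$. These leaves have Gram matrices $M_{\bar a}$ and $\Sigma_e$, so all the inequalities just used remain valid. Since $S_a\Sigma_e^{1/2}=L_{\bar a}^TU_{\bar a}$, no insertion is needed on $e$. The same argument gives

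$$\|X_a(A)L_{\bar a}^TU_{\bar a}-X_a(\widehat C)\Sigma_e^{1/2}\|\le2d\sqrt r\,\tau.\tag{3.7}$$

### 3.3. The truncation

The output $\widehat A$ consists of the leading blocks of the cores of $\widehat C$. Entries of $\widehat C$ that are never computed may be given their exact values. Let $J_e$ be the first $k_e$ columns of the identity, and put

$$\bar\Sigma_e=J_e^T\Sigma_eJ_e,\qquad T=\Big(\sum_e\sum_{j>k_e}(\Sigma_e)_{jj}^2\Big)^{1/2}.$$

As $\Sigma_e$ is diagonal, $J_e\bar\Sigma_eJ_e^T\preceq\Sigma_e$. By monotonicity, $\widehat A$ is dominated by $\bar\Sigma$. We claim that

$$\|X(\widehat C)-X(\widehat A)\|\le\sqrt{1+\theta}\;T.\tag{3.8}$$

After dividing each core by $\sqrt\lambda$, it suffices to prove the bound $T$ when $\Phi_a(\widehat C,\Sigma)\preceq\Sigma_e$ for all $a$.

We grow a connected set of nodes from a single node to the whole tree. Let $Y$ be the contraction of its cores, with each bond $f$ leaving the set left open and multiplied by $\Sigma_f^{1/2}$. Let $Z$ be the same contraction with the bonds inside the set truncated. Initially $Y=Z$.

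Add a neighboring node, and let $a$ be the arc from it into the set. Then $Y$ becomes $QY$ and $Z$ becomes $Q\Pi Z$, where

$$\Pi=J_eJ_e^T,\qquad Q=\Big(I\otimes\bigotimes_{b\prec a}\Sigma_b^{1/2}\Big)\widehat C_a\Sigma_e^{-1/2}$$

act on the open bond $e$. Domination gives $\|Q\|_2\le1$, and so

$$\|QY-Q\Pi Z\|^2\le\|(I-\Pi)Y+\Pi(Y-Z)\|^2\le\|(I-\Pi)Y\|^2+\|Y-Z\|^2.$$

Applying domination through the set towards $e$ shows that the Gram matrix of $Y$ on this bond is at most $\Sigma_e^2$. Therefore $\|(I-\Pi)Y\|^2\le\sum_{j>k_e}(\Sigma_e)_{jj}^2$. Summing over the edges proves (3.8).

Now apply (3.8) to the network with the extra leaf $\Sigma_e^{1/2}$, without truncating $e$, and then keep the first $k_e$ columns. With (3.7), this gives

$$\|X_a(A)L_{\bar a}^TU_{\bar a}J_e-X_a(\widehat A)\bar\Sigma_e^{1/2}\|\le2d\sqrt r\,\tau+\sqrt2\,T.\tag{3.9}$$

### 3.4. The effect of the shift

It remains to bound $\tau$ and to compare $\Sigma_e$ with the true singular values. Let $A=B\oplus H$, where $B$ has defect at most $\rho$ with respect to $\Lambda$, and $H$ is arbitrary. Either term may be empty. Put

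$$\Omega=\|X(B)\|+\rho+\mu(H),\qquad\delta=4dt.$$

By (2.1) we may assume $\delta\le\theta/24$.

Since $\Lambda$ is diagonal, $\Psi_a(B,\Lambda)=\operatorname{Diag}\Phi_a(B,\Lambda)\preceq\lambda\Lambda_e$. Expand the recursion (2.4) for $B$ by multilinearity. The term containing no $\Psi$ is $G_a(B)$, and a term with $\Psi$ at $j$ nodes is at most $t^j\lambda^{|a|}\Lambda_e$. Using $(1+t)^d\le1+2dt$, we obtain

$$N_a(B)\preceq\delta\Lambda_e,\qquad\Gamma_a(B)\preceq3\Lambda_e,\qquad\Psi_a(B,\Gamma(B))\preceq3\Lambda_e.\tag{3.10}$$

*The size of $\tau$.* For a unit vector $w$, the vector $y=\Lambda_e^{-1/2}X_a(B)^Tw$ has norm at most $\sqrt2$. Condition (D) for $\bar a$ then gives

$$\|X_a(B)\Lambda_e^{1/2}\|_2\le2\|X(B)\|+\sqrt2\,\rho.$$

Condition (D) for $a$ now gives $\|\Lambda_e\|_2\le4(\|X(B)\|+\rho)$.

By (3.2), $\omega^2\le\max_a\operatorname{tr}(\Psi_a(A,\Gamma)\Gamma_{\bar a})$. Each of these traces is the sum of the corresponding traces for $B$ and $H$. By (3.10) and (2.5), it is at most $9\|\Lambda_e\|^2+\mu(H)^2$. Hence

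$$\tau\le cdu\,\Omega.\tag{3.11}$$

*The main estimate.* Let $z=(z_1,z_2)$, partitioned like $B\oplus H$, satisfy $zz^T\preceq M_{\bar a}$. Taking diagonal blocks in (3.2) gives

$$z_1z_1^T\preceq3\Lambda_e,\qquad z_2z_2^T\preceq\Gamma_{\bar a}(H).$$

So $z_1=\Lambda_e^{1/2}y$ with $\|y\|\le\sqrt3$, and (2.5) gives

$$z_2^TN_a(H)z_2\le t\mu(H)^2,\qquad\|X_a(H)z_2\|\le r^{g/2}\mu(H).$$

By (3.2), (2.6), and (3.10),

$$\|L_az\|^2\le\|X_a(A)z\|^2+\delta\|\Lambda_ey\|^2+t\mu(H)^2.$$

The middle term is the one that would normally cause an error of order $\sqrt{u_G}\,\|X(B)\|$. Condition (D) turns it into a relative error. Indeed, $X_a(B)z_1=X_a(A)z-X_a(H)z_2$, so

$$\|\Lambda_ey\|\le2\|X_a(A)z\|+2r^{g/2}\mu(H)+\sqrt3\,\rho.$$

We conclude that whenever $zz^T\preceq M_{\bar a}$,

$$\|L_az\|\le\beta\|X_a(A)z\|+\zeta,\qquad\beta=\sqrt{1+8\delta},\qquad\zeta=c\sqrt{du_G}\,\big(\rho+\mu(H)\big).\tag{3.12}$$

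Note that $\beta^2\le1+\theta/3\le\sqrt{1+\theta}$.

*The singular values.* For unit vectors $y$, we may take $z=L_{\bar a}^Ty$ in (3.12). The min–max theorem gives

$$\sigma_j(K_a)\le\beta\,\sigma_j(X_aL_{\bar a}^T)+\zeta.$$

Since $G_a\preceq M_a$, we may also take $z=X_a^Ty$ in (3.12) for the arc $\bar a$. This gives $\sigma_j(L_{\bar a}X_a^T)\le\beta\sigma_{e,j}+\zeta$. In the other direction, $M\succeq G$ implies $\sigma_j(K_a)\ge\sigma_{e,j}$. With (3.3) and $\eta\le\tau$, we get

$$\sigma_{e,j}\le(\Sigma_e)_{jj}\le\beta^2\sigma_{e,j}+3\zeta+2\tau.\tag{3.13}$$

*The new defect.* Let $y\in\mathbb R^{k_e}$ be a unit vector. Using (3.3), (3.12), and (3.9) in turn,

$$\begin{aligned}\|\bar\Sigma_ey\|&\le\|K_aU_{\bar a}J_ey\|+2\tau\\&\le2\|X_a(A)L_{\bar a}^TU_{\bar a}J_ey\|+\zeta+2\tau\\&\le2\|X_a(\widehat A)\bar\Sigma_e^{1/2}y\|+3T+\zeta+5d\sqrt r\,\tau.\end{aligned}\tag{3.14}$$

This is condition (D) for $\widehat A$.

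### 3.5. Summary and discussion

The following theorem collects these estimates.

**Theorem 3.1.** *Let $A=B\oplus H$, where $B$ has defect at most $\rho$, $H$ is arbitrary, and either may be empty. Let $\Omega=\|X(B)\|+\rho+\mu(H)$. Under the assumptions of Subsection 2.1, Algorithm 1.1 runs to completion for any ranks $k$. Let $T$ be the norm of the discarded diagonal entries of the $\Sigma_e$. Then*

$$\|X(A)-X(\widehat A)\|\le\sqrt{1+\theta}\;T+cd^2u\,\Omega,\tag{3.15}$$

*and $\widehat A$ has defect at most*

$$3T+c\sqrt{du_G}\,\big(\rho+\mu(H)\big)+cd^2u\,\Omega.\tag{3.16}$$

*Moreover, with*

$$R=cd\sqrt{u_G}\,\big(\rho+\mu(H)\big)+cd^2u\,\|X(B)\|,$$

*the defect of $\widehat A$ is at most $5\varepsilon_k(A)+R$, and*

$$\|X(A)-X(\widehat A)\|\le(1+\theta)\,\varepsilon_k(A)+R.\tag{3.17}$$

*Proof.* Bound (3.15) follows from (3.6), (3.8), and (3.11). Bound (3.16) follows from (3.14), (3.11), and the domination of $\widehat A$ by $\bar\Sigma$. By (3.13),

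$$T\le\sqrt{1+\theta}\;\varepsilon_k(A)+\sqrt{dr}\,(3\zeta+2\tau).$$

Substitute this in (3.15) and (3.16), and use $d^2u\le d\sqrt{u_G}$, which follows from (2.1). ∎

With $B$ empty, (3.17) bounds the error of one pass by

$$(1+\theta)\varepsilon_k(A)+cd\sqrt{u_G}\,\mu(A).$$

The shifts thus restore, for all ranks, the guarantee that fails in Proposition 2.1.

Bound (3.15) says more. It contains no term in $\sqrt{u_G}$, and $T$ is known after line 2. If the ranks are chosen so that $T$ meets a tolerance, the errors in the Gram matrices show up as larger ranks rather than as a larger error. In particular, a pass without truncation changes the tensor only at the level $u$, while by (3.16) it reduces the defect. We now exploit this.

## 4. Repeated passes and mixed precision

**Theorem 4.1.** *Apply Algorithm 1.1 $p$ times in succession, starting from an arbitrary network $A$. Use no truncation in the first $p-1$ passes and ranks $k$ in the last, and call the result $\widehat A$. Under the assumptions of Subsection 2.1, and if $cpd^2u\le1$, then*

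$$\|X(A)-X(\widehat A)\|\le(1+\theta)\,\varepsilon_k(A)+c\sqrt d\,\Big((c\,d\,u_G)^{p/2}+p\,d^2u\Big)\mu(A).\tag{4.1}$$

*In particular, two passes performed entirely in precision $u$ give*

$$\|X(A)-X(\widehat A)\|\le(1+\theta)\,\varepsilon_k(A)+c\,d^{5/2}u\,\mu(A).\tag{4.2}$$

*Proof.* The case $p=1$ is (3.17), so let $p\ge2$. Write $\mu=\mu(A)$. Let $q=c\sqrt{du_G}$ and $\kappa=cd^2u$ bound the coefficients in (3.15) and (3.16). By assumption $q\le1/2$ and $p\kappa\le1$.

Let $A^{(j)}$ be the output of pass $j$, and let $\Omega_j$ be the value of $\Omega$ in that pass. We apply Theorem 3.1 with $B$ empty in the first pass and with $H$ empty afterwards. For $j<p$ we have $T=0$. Pass $j$ therefore changes the tensor by at most $\kappa\Omega_j$, and $A^{(j)}$ has defect at most $\rho_j$, where

$$\rho_j=q\rho_{j-1}+\kappa\Omega_j,\qquad\rho_0=\Omega_1=\mu,\qquad\Omega_{j+1}=\|X(A^{(j)})\|+\rho_j.$$

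By (2.5), $\Omega_2\le c\mu$. For $j\ge2$ the recursion gives $\Omega_{j+1}\le(1+2\kappa)\Omega_j$. Hence $\Omega_j\le c\mu$ for all $j\le p$, and

$$\rho_{p-1}\le(q^{p-1}+c\kappa)\mu,\qquad\|X(A)-X(A^{(p-1)})\|\le cp\kappa\mu.$$

The distance to the matrices of rank at most $k_e$ is 1-Lipschitz, so

$$\varepsilon_k(A^{(p-1)})\le\varepsilon_k(A)+c\sqrt d\,p\kappa\mu.$$

In the last pass, (3.17) holds with $R\le c(\sqrt d\,q^p+\kappa)\mu$. The triangle inequality gives (4.1). ∎

To first order and up to its constant, the last term of (4.2) is the effect of independent relative errors of size $u$ in the entries of the input. For a sum of orthonormalized networks with tensors $Y_i$, it is at most $cd^3u(\sum_i\|Y_i\|^2)^{1/2}$. No core is factorized, and no precision higher than $u$ is used.

Bound (4.1) also addresses the difficulty with low precision raised in [11]. As long as (2.1) holds, a lower precision for the Gram matrices can be compensated by more passes. For instance, four passes with $u_G=\sqrt u$ give a rounding term of order $u\mu(A)$. Lines 2–4 must still be performed in precision $u$.

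## 5. Rounding a sequence of updates

In summation, time stepping, and iterative correction, rounding is usually applied to a previously rounded tensor plus an update. The previous rounding then serves as the first pass for everything except the update.

**Theorem 5.1.** *Let $B_0$ have defect at most $\rho_0$; it may be empty, with $\rho_0=0$. For $j=1,\dots,N$, let $B_j$ be the output of one pass of Algorithm 1.1 on $B_{j-1}\oplus H_j$. The networks $H_j$ and the ranks are arbitrary and may depend on earlier results. Let $f_j$ be the error of the $j$th rounding, and let $\varepsilon^{(j)}$ be the quantity (1.1) for its input and ranks. If the assumptions of Subsection 2.1 hold at every step, then*

$$\sum_{j=1}^Nf_j\le(1+2\theta)\sum_{j=1}^N\varepsilon^{(j)}+cd\sqrt{u_G}\Big(\rho_0+\sum_{j=1}^N\mu(H_j)\Big)+cd^2u\sum_{j=1}^N\|X(B_{j-1})\|,\tag{5.1}$$

*with $c$ independent of $N$.*

*Proof.* By Theorem 3.1, $f_j\le(1+\theta)\varepsilon^{(j)}+R_j$, and $B_j$ has defect at most $\rho_j=5\varepsilon^{(j)}+R_j$, where

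$$R_j=\gamma\big(\rho_{j-1}+\mu(H_j)\big)+\kappa\|X(B_{j-1})\|,\qquad\gamma=cd\sqrt{u_G},\quad\kappa=cd^2u.$$

Summing over $j$ gives

$$(1-\gamma)\sum_jR_j\le5\gamma\sum_j\varepsilon^{(j)}+\gamma\Big(\rho_0+\sum_j\mu(H_j)\Big)+\kappa\sum_j\|X(B_{j-1})\|.$$

By (2.1) we may assume $\gamma\le\theta/10$. Then $5\gamma/(1-\gamma)\le\theta$, and (5.1) follows. ∎

Consider $N$ time steps with $\mu(H_j)=O(1/N)$, where the tensor norms and $\rho_0$ are $O(1)$. Adding up one-pass bounds would give a rounding term of order $N\sqrt{u_G}$. Bound (5.1) gives $\sqrt{u_G}+Nu$ instead, with no extra work. More generally, once $\mu(H_j)$ is on average below $(u/\sqrt{u_G})\|X(B_{j-1})\|$, the updates contribute no more through the Gram matrices than the working precision does.

Two points matter in using this result. Each $B_j$ should be kept in the form in which the algorithm returns it. Also, it is $\mu(H_j)$ that must be small, and not only $\|X(H_j)\|$. A residual stored as the difference of two large networks is not small in this sense.

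## 6. Conclusion

The $\sqrt u$ level is neither a guarantee nor a limit for Gram rounding of tree tensor networks. Without shifts, the error can be a fixed fraction of the norm, even for two well-conditioned cores. With shifts, and under the assumptions of Subsection 2.1, one pass adds an error of order $\sqrt u\,\mu$ and two passes add one of order $u\mu$. In a sequence of updates, a single pass per step confines the $\sqrt u$ term to the updates.

We have not optimized the constants and we report no numerical experiments. The worst-case shift in (2.1) is likely to be pessimistic, and that condition will often exclude half precision. The best practical choice of shift remains to be determined. We have also not analyzed the unshifted algorithm with thresholds well above $\sqrt u$, a regime that Proposition 2.1 does not concern.
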